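# Secret-Key Generation from Compound Sources with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistics of a compound source are unknown but fixed. In this work the state may change at every letter, as an unknown function of all earlier symbols of both legitimate terminals and of the eavesdropper. The states can then carry earlier secret symbols to the eavesdropper, so that the Markov condition behind entropy accumulation fails. For finite alphabets and an arbitrary state set, with no degradedness assumption, a single-letter max-min formula for the Secret-Key capacity is proved. The protocols have a free public seed, a pilot message of $o(n)$ bits from the receiver, and one message from the transmitter. Without the pilot, single-letter bounds are obtained, which coincide if each marginal of the transmitter has a weakest receiver channel. With no limit on the public rate, these results hold whether or not the order in which the letters are generated is known. Under a rate limit they are proved for an unknown order. As a by-product, the one-way capacity of every arbitrarily varying source without a rate limit is shown to be single-letter.

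## I. Introduction

A Secret-Key (SK) obtained from correlated observations is only as secure as the statistical model of those observations. The source model is due to Maurer [1] and to Ahlswede and Csiszár [2]. For a known memoryless source, the one-way SK capacity was found in [2], and under a rate limit in [3].

Tavangaran, Boche and Schaefer [4] replaced the known source by a compound source. They obtained a single-letter lower bound, a multi-letter formula, and a single-letter formula for degraded sources. Quantum versions appear in [5]. These sources are still memoryless and stationary. The general formulas in [6], [7] allow memory, but they need known statistics and are not single-letter.

A standard model of unknown memory is the Santha–Vazirani source [8], in which the state depends on the past. Its distributed version was studied in [9], without communication or an eavesdropper. Entropy accumulation [10], [11] gives key rates under a Markov or non-signalling condition, which forbids the memory to pass earlier secrets to the eavesdropper. Recent work relaxes this condition by subtracting a leakage term [12], or removes it at a loss in rate [13]. These results cover quantum adversaries, but they are lower bounds. For varying wiretap channels, single-letter capacities are known for a fixed state type [14], and for an informed jammer under degradedness [15].

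In this work, the exact classical capacity is found when the memory is free to signal. The formula is the value of a game between three nested auxiliary variables of the transmitter and two of the adversary. One of the latter plays the role of the auxiliary variable that Watanabe and Oohama [16] use for an eavesdropper with bounded storage. The main step is the converse, which defeats every protocol above this value by a source whose states follow a tree code.

Section II describes the model and Section III states the results. Section IV contains the proofs, and Section V concludes.

*Notation:* Alphabets are finite and logarithms are binary. $\|A\|$ is the alphabet size of $A$, and $h$ is the binary entropy. We write $\imath(A|E):=-\log \mathrm P(A|E)$, $|x|^+:=\max\{x,0\}$ and $x*y:=x(1-y)+y(1-x)$. Distances between laws are in total variation.

## II. SK Generation Model

Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$. Let $\{\mathrm P_{XYZ,s}\}_{s\in\mathcal S}$ be an arbitrary family of laws, and let $\mathcal P$ be its closed convex hull.

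**Definition 1.** A law of $(X^n,Y^n,Z^n)$ is *sequential* if the conditional law of $(X_i,Y_i,Z_i)$ given $(X^{i-1},Y^{i-1},Z^{i-1})$ always lies in $\mathcal P$. It is *admissible* if it becomes sequential after some permutation of the positions.

Sequential laws include compound sources, arbitrarily varying sources, and hidden Markov sources of any order with these emission laws. The permutation allows for sources, such as arrays of memory cells, whose order of generation is unknown.

**Definition 2.** A protocol uses a public seed $\Omega$, independent of the source. Bob sends a pilot message $M$. Alice then sends a message $F$ and outputs a key $K$, and Bob outputs $K_{\mathrm B}$. Both may use private randomness. Eve's view is $E:=(Z^n,\Omega,M,F)$.

Randomness is needed in general, since some sequential sources admit no deterministic extractor [8].

**Definition 3.** Let $\Gamma\in(0,\infty]$. A rate $R$ is achievable if there are protocols with

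$$\log\|K\|\ge nR-o(n),\qquad \log\|F\|\le n\Gamma+o(n),\qquad \log\|M\|=o(n),$$

for which $\Pr(K\ne K_{\mathrm B})$ and the security index $\log\|K\|-H(K|E)$ tend to zero uniformly over all admissible laws. The supremum of such rates is $C^{\mathrm{pil}}_{\mathrm{sk}}(\Gamma)$. If $M$ must be absent, it is the one-way capacity $C_{\mathrm{sk}}(\Gamma)$.

Let $\mathcal Q$ be the set of $XY$-marginals of $\mathcal P$. For an $X$-marginal $p$ of $\mathcal P$, let $\mathcal Q_p\subset\mathcal Q$ consist of the laws with $X$-marginal $p$.

**Definition 4.** A *test channel* $\alpha$ is a channel from $X$ to $V$, together with a function $U$ of $V$ and a function $T$ of $U$. For $\mathcal E\subset\mathcal Q$, an *attack* $a\in\mathcal A(\mathcal E)$ is a law of $(S,W,X,Y,Z)$ such that:

- $\mathrm P_{XYZ|S=s}\in\mathcal P$ for every $s$,
- $\mathrm P_{XY}\in\mathcal E$,
- $S$ and $Z$ are functions of $W$.

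When both are given, $V$ is generated from $X$ alone.

## III. SK Capacity Results

Let $\mathcal B,\mathcal E\subset\mathcal Q_p$ be compact. A subscript $q$ means that $(X,Y)$ has law $q$. Define

$$R_0:=\min_{q\in\mathcal B}I_q(V;Y|U)-I(V;W|U),$$

$$R_1:=\min_{q\in\mathcal B}I_q(V;Y|T)-I(V;Z|T)-I(S;XZ)+I(X;W|VZ),$$

$$\Phi(\mathcal B,\mathcal E):=\sup_{\alpha}\ \inf_{a\in\mathcal A(\mathcal E)}\ \max\{R_0,R_1\}. \tag{1}$$

The supremum is over *feasible* test channels, those with $\max_{q\in\mathcal B}I_q(V;X|Y)\le\Gamma$.

The variable $W$ describes what Eve eventually decodes, and $R_0$ is the usual key rate against an eavesdropper who holds $W$. The rate $R_1$ starts from the usual rate against $Z$ and subtracts the budget $I(S;XZ)$ which the memory supplies. It then returns the part of this budget which is spent on features of $X$ that are absent from $V$.

**Theorem 1.** For every family of states and every $\Gamma\in(0,\infty]$,

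$$C^{\mathrm{pil}}_{\mathrm{sk}}(\Gamma)=\inf_{q\in\mathcal Q}\Phi(\{q\},\{q\}).$$

For $\Gamma=\infty$, this remains true if only sequential laws are admitted.

**Theorem 2.** For every family of states and every $\Gamma\in(0,\infty]$,

$$\inf_p\Phi(\mathcal Q_p,\mathcal Q_p)\ \le\ C_{\mathrm{sk}}(\Gamma)\ \le\ \inf_p\inf_{q\in\mathcal Q_p}\Phi(\{q\},\mathcal Q_p).$$

The bounds coincide if each $\mathcal Q_p$ has a weakest receiver, that is, a member $q_p$ such that every channel $X\to Y$ in $\mathcal Q_p$ is less noisy than that of $q_p$. For $\Gamma=\infty$, these statements remain true if only sequential laws are admitted.

The weakest receiver condition does not involve Eve. It holds, for example, whenever the channel from $X$ to $Y$ is known.

*Proof sketch:* Alice passes $X^n$ through a test channel and publishes hashes of $T^n$, $U^n$ and $V^n$. Eve's remaining uncertainty has two lower bounds, according to whether $U^n$ or only $T^n$ is given to her. Lemma 2 shows that no admissible law makes both small. For the converse, the source quantizes its own past and uses the result to select its future states. Eve list-decodes the quantizer output with the help of $F$. Since states can only signal about the past, there is one decoding condition for every final segment of the block. A fixed point argument balances these conditions. ∎

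For a single state, $I(S;XZ)=0$, and the attack $W=Z$ shows that (1) reduces to the formula of [3]. The alphabets of $S$ and $W$ in (1) can be bounded. No exact bound is claimed for $V$, but bounded alphabets suffice for any prescribed accuracy in the capacity formulas (see the remark after Lemma 3).

For comparison, the next theorem treats states which cannot signal.

**Theorem 3.** Let $\Gamma=\infty$. Admit only those sequential laws in which the conditional law of letter $i$ depends on the past through $Z^{i-1}$ alone. For every family of states, the one-way capacity is

$$\inf_p\ \sup_{T,V}\Big\{\min_{q\in\mathcal Q_p}I_q(V;Y|T)-\sup_{a\in\mathcal A(\mathcal Q_p)}I(V;SZ|T)\Big\}.$$

The same holds for the arbitrarily varying source, in which a sequence $s^n\in\mathcal S^n$ is fixed in advance.

Theorem 2 gives closed forms in the following cases.

**Corollary 1.** Let all states have the same $X$-marginal. Suppose that $\mathrm P'_{Z|X}$ is a degraded version of $\mathrm P_{Y|X}$ for all $\mathrm P,\mathrm P'\in\mathcal P$. Then

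$$C_{\mathrm{sk}}(\infty)=\Big|\min_{q\in\mathcal Q}I_q(X;Y)-\sup_{a\in\mathcal A(\mathcal Q)}\big[I(X;Z|S)+I(S;Z)\big]\Big|^+.$$

Without the term $I(S;Z)$, this is the formula of [4, Theorem 3] for the compound source $\mathcal P$.

**Corollary 2.** Let $0<\beta<d<\frac12$, and let $Y$ be the output of a binary symmetric channel with input $X$ and crossover $\beta$. Let $\tau\ge0$ be the smallest number with $h(\tau*\beta)-h(\tau)\le\Gamma$. Then

$$C_{\mathrm{sk}}(\Gamma)=h(\tau*d)-h(\tau*\beta)$$

for each of the following families with two states:

a) $\Pr(X=1)$ is $d$ or $1-d$, and $Z$ is constant. This is the Santha–Vazirani source.

b) $X$ is uniform. Independently of $(X,Y)$, the symbol $Z$ shows the state with probability $1-h(d)$ and is erased otherwise.

In b), subtracting the signalling rate $1-h(d)$ from the memoryless capacity gives only $h(d)-h(\tau*\beta)$. This is negative for small $\Gamma$, whereas the capacity is positive for all $\Gamma>0$.

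## IV. Proofs

Subsection A lists standard facts, Subsection B proves four lemmas, and Subsection C proves the results of Section III.

### A. Preliminaries

**(F1)** By Markov's inequality, each of the following fails with probability at most $2^{-\gamma}$:

$$\imath(A|E)\ge\imath(A|EE')-\gamma,\qquad \imath(A|EE')\ge\imath(A|E)-\log\|E'\|-\gamma.$$

**(F2)** *Leftover hashing* (see [7]). Let $f$ be an independent, uniformly random function with $\ell$ output bits. Then $f(A)$ is uniform and independent of $(f,E)$, up to distance $\Pr\{\imath(A|E)<\ell+\gamma\}+2^{-\gamma/2}$.

**(F3)** *Soft covering* [17, Section VII]. Let $S$ be a function of $W$, and fix a channel from $W$ to $A$ and $\delta>0$. Draw $S^m$ i.i.d., and then at least $2^{m(I(W;A|S)+\delta)}$ words independently from $\prod_i\mathrm P_{W|S=S_i}$. The output law of a uniformly chosen word has expected distance $o(1)$ from $\prod_i\mathrm P_{A|S=S_i}$.

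**(F4)** *Continuity* [18]. If the law of $(A,E)$ moves by distance $\epsilon$, then $H(A|E)$ changes by at most $\epsilon\log\|A\|+(1+\epsilon)h(\frac{\epsilon}{1+\epsilon})$. This bound does not depend on $\|E\|$.

**(F5)** *Telescoping* [19]. With $D_i:=(D,A^{i-1},B_{i+1}^n)$,

$$H(B^n|D)-H(A^n|D)=\sum_i\big[H(B_i|D_i)-H(A_i|D_i)\big].$$

### B. Security and Attack Lemmas

The first lemma turns entropy inequalities into statements which hold with high probability. It is a variant of the partition and change-of-measure methods of [19, Chapter 15], [20], [21]. A subscript $\mathcal C$ denotes conditioning on the event $\Xi\in\mathcal C$.

**Lemma 1.** For $\delta>0$ and $N\in\mathbb N$ there is $c>0$ with the following property, for all $n$. Let $\Xi$ be a finite random variable. For $k\le N$, let $D_k$ be a function of $\Xi$, and let $G_k$ consist of $n$ letters from an alphabet of size at most $N$ which are independent given $\Xi$.

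Then any partition of the values of $\Xi$ into two sets can be refined into cells as follows. For every $\eta\in(0,c]$ and every $k$, except with probability $c^{-1}2^{-\eta n}$, the cell $\mathcal C$ containing $\Xi$ has probability at least $2^{-\eta n}$ and

$$|\imath(G_k|D_k)-H_{\mathcal C}(G_k|D_k)|\le\delta n.$$

Cells of probability at least $2^{-\eta n}$ are called *large*.

*Proof.* Put $\delta':=\delta/5$ and $\epsilon:=1-2^{-\delta'}$, and omit $k$. Let $\mathrm P'$ be the law obtained by replacing each letter of $G$, independently with probability $\epsilon$, by a uniform letter. Write $\imath:=\imath(G|D)$ and $\imath':=-\log\mathrm P'(G|D)$, both evaluated at the original $G$.

Since $\mathrm P'\ge2^{-\delta'n}\mathrm P$, we have $\imath'\le\imath+\delta'n$. By Markov's inequality, $\imath\le\imath'+\delta'n$ except with probability $2^{-\delta'n}$. Moreover $0\le\imath'\le n\log(N/\epsilon)$, and changing one letter changes $\imath'$ by at most $\log(N/\epsilon)$. By McDiarmid's inequality, $\imath'$ is within $\delta'n$ of $\varphi(\Xi):=\mathbb E[\imath'|\Xi]$, except with exponentially small probability.

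Refine the partition by the numbers $\lfloor\varphi_k/(\delta'n)\rfloor$, $k\le N$. The number of cells is bounded in terms of $\delta$ and $N$. Hence the cells which are not large have total probability $O(2^{-\eta n})$.

On a large cell, $\varphi$ is within $\delta'n$ of

$$\mathbb E_{\mathcal C}\,\imath'=H_{\mathcal C}(G|D)+\mathbb E_{\mathcal C}\log\frac{\mathrm P_{\mathcal C}(G|D)}{\mathrm P'(G|D)}.$$

The last term is nonnegative and at most $D(\mathrm P_{\mathcal C}\Vert\mathrm P)+\delta'n\le(\eta+\delta')n$. For $\eta\le\delta'$, the errors add up to at most $5\delta'n$. ∎

The next lemma takes the place of entropy accumulation. For a test channel and an attack, put

$$\Psi:=H(V|TZ)-I(S;XZ)+I(X;W|VZ).$$

**Lemma 2.** Fix a test channel and a compact convex set $\mathcal E\subset\mathcal Q$. Suppose that every attack in $\mathcal A(\mathcal E)$ satisfies $H(V|UW)\ge\theta_0$ or $\Psi\ge\theta_1$. For every $\delta>0$ there is $\eta>0$ with the following property.

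Take any admissible law and any function $L$ of $(X^n,Y^n,Z^n)$ with $\|L\|\le2^{\eta n}$. Generate $V^n$ from $X^n$ letter by letter. The probability that the type of $(X^n,Y^n)$ is within $\eta$ of $\mathcal E$ and that both

$$\imath(V^n|U^nZ^nL)<n(\theta_0-\delta),\qquad \imath(V^n|T^nZ^nL)<n(\theta_1-\delta)$$

hold is $O(2^{-\eta n})$, uniformly in the law and in $L$.

*Proof.* The claim is invariant under permutations, so let the law be sequential. Apply Lemma 1 with accuracy $\delta/4$ to $\Xi=(X^n,Y^n,Z^n)$, to $D=(Z^n,L)$ and to the sequences $T^n,U^n,V^n$. Start from the partition given by the condition on the type. Note that $\imath(V^n|U^nD)=\imath(V^n|D)-\imath(U^n|D)$, and likewise for $T^n$. It therefore suffices to show that every large cell with types near $\mathcal E$ satisfies

$$H_{\mathcal C}(V^n|U^nD)\ge n(\theta_0-\tfrac\delta2)\quad\text{or}\quad H_{\mathcal C}(V^n|T^nD)\ge n(\theta_1-\tfrac\delta2). \tag{2}$$

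Condition on such a cell. This does not affect the channel from $X^n$ to $V^n$. Let $i$ be a uniform position, let $X,Y,Z,T,U,V$ be the letters at $i$, and put

$$S:=(i,X^{i-1},Y^{i-1},Z^{i-1}),\qquad W:=(S,D,U_{i+1}^n).$$

The sequence $V^{i-1}$ is generated from $X^{i-1}$ by independent noise. The chain rule therefore gives

$$H(V^n|U^nD)\ge nH(V|UW),\qquad H(X^nY^n|U^nD)=nH(XY|UW). \tag{3}$$

Using the second relation,

$$\begin{aligned}
H(U^n|T^nD)&=H(X^nY^nZ^nU^n|L)-H(X^nY^n|U^nD)-H(T^nZ^n|L)\\
&\ge n\big[H(XYZ|S)+H(U|X)-\eta-H(XY|UW)-H(TZ)\big]\\
&\ge n\big[H(XZ|S)+H(U|X)-\eta-H(X|UW)-H(TZ)\big].
\end{aligned}$$

The last step uses $H(Y|XZS)\ge H(Y|XUW)$. Add the first relation of (3), and use the identity

$$H(V|UW)+H(U|X)-H(X|UW)=H(V|X)-H(X|VW).$$

This yields

$$\tfrac1nH(V^n|T^nD)\ge H(XZ|S)+H(V|X)-H(X|VW)-H(TZ)-\eta=\Psi-\eta. \tag{4}$$

The variables $(S,W,X,Y,Z)$ nearly form an attack. Indeed, $D(\mathrm P_{\mathcal C}\Vert\mathrm P)\le\eta n$. By the chain rule and Pinsker's inequality, the mean distance of $\mathrm P_{XYZ|S}$ from $\mathcal P$ is at most $\sqrt\eta$. By convexity, $\mathrm P_{XY}$ is within $\eta$ of $\mathcal E$.

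Apply Carathéodory's theorem to $W$ for each value of $(S,Z)$, and then to $S$. This bounds both alphabets in terms of $\|X\|,\|Y\|,\|Z\|$, while preserving $\mathrm P_{XYZ}$, the mean distance, $H(XZ|S)$, $H(V|UW)$ and $H(X|VW)$.

Suppose that (2) failed for arbitrarily small $\eta$. By (3), (4) and compactness, a limit would be an attack in $\mathcal A(\mathcal E)$ with $H(V|UW)<\theta_0$ and $\Psi<\theta_1$. This contradicts the hypothesis. ∎

For the next two lemmas, fix $q\in\mathcal Q_p$ and let $\mathcal E$ be $\{q\}$ or $\mathcal Q_p$. Discard the letters with $p(x)=0$. Take $\mathcal B=\{q\}$, and write

$$\Phi:=\Phi(\{q\},\mathcal E),\qquad R_\lambda:=(1-\lambda)R_0+\lambda R_1,\qquad \kappa(a):=H(W)-I(W;XZ|S).$$

In entropy terms, $Y$ is the output of the channel of $q$. Expanding the definitions gives

$$R_1=I(V;Y|T)+I(X;W|V)-I(X;Z|T)-I(S;XZ), \tag{5}$$

$$\begin{aligned}R_\lambda={}&(1-\lambda)\big[H(Y|U)-H(W|U)\big]+\lambda\big[H(Y|T)-H(Z|T)-\kappa(a)\big]\\&+H(W|V)-H(Y|V).\end{aligned} \tag{6}$$

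**Lemma 3.** For every $\epsilon>0$ there are $\delta\in(0,\epsilon]$ and attacks $a_\lambda\in\mathcal A(\mathcal E)$, $0\le\lambda\le1$, with the following properties. They have common finite alphabets, depend continuously on $\lambda$, and satisfy $Y-SXZ-W$. Moreover,

$$R_\lambda(\alpha,a_\lambda)\le\Phi+\epsilon\quad\text{whenever}\quad I_q(V;X|Y)\le\Gamma+6\delta.$$

*Proof.* Fix $\lambda$. Test channels are mixed by including the mixing variable in $T$. Both $R_\lambda$ and $I_q(V;X|Y)$ are affine under this operation. Attacks are mixed by including the mixing variable in $S$.

Let $H_\pi$ denote entropy when $X$ has law $\pi$, and put $f_\alpha(\pi):=(1-\lambda)H_\pi(X|U)-H_\pi(X|V)$. By (5),

$$R_\lambda=c_\alpha+\mathbb E f_\alpha(\mathrm P_{X|W})-\lambda H(Z|T)+\lambda H(XZ|S), \tag{7}$$

where $c_\alpha$ is bounded and does not depend on the attack. Hence $R_\lambda$ is convex in the attack.

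By (F4), the functions $f_\alpha$ and $\mathrm P_{Z|X}\mapsto H(Z|T)$ form bounded equicontinuous families. By the Arzelà–Ascoli theorem, finitely many feasible $\alpha_1,\dots,\alpha_m$ approximate $R_\lambda(\alpha,\cdot)$ uniformly within $\epsilon/4$, for every feasible $\alpha$.

Let $g:=\inf_a\max_kR_\lambda(\alpha_k,a)$. The vectors which dominate $(R_\lambda(\alpha_k,a))_{k\le m}$ for some $a$ form a convex set disjoint from $(-\infty,g)^m$. A separating hyperplane gives a mixture $\alpha$ of the $\alpha_k$ with $R_\lambda(\alpha,a)\ge g$ for all $a$. Since $R_\lambda\le\max\{R_0,R_1\}$, it follows that $g\le\Phi$. Thus a single attack gives $R_\lambda\le\Phi+\epsilon/2$ for all feasible $\alpha$.

The quantities $|R_0|$ and $|R_1|$ are bounded in terms of $\|X\|$ and $\|Z\|$. Choose such attacks on a fine grid of values of $\lambda$, and mix neighbouring ones linearly. By convexity, the bound $\Phi+3\epsilon/4$ then holds for all $\lambda$.

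If $\Gamma<\infty$, a test channel with $I_q(V;X|Y)\le\Gamma+6\delta$ becomes feasible when a constant one is mixed in with weight $6\delta/(\Gamma+6\delta)$. For small $\delta$, this changes $R_\lambda$ by at most $\epsilon/4$. Finally, redrawing $Y$ from $\mathrm P_{Y|SXZ}$ gives the Markov chain and preserves the other properties. ∎

*Remark.* Apply Carathéodory's theorem successively to $V$, $U$ and $T$. One can preserve $p$, the communication rate, $c_\alpha$, and the values of the two families in (7) on fixed finite nets, for both $\lambda=0$ and $\lambda=1$. Hence $\Phi$ is attained within $\epsilon$ on alphabets bounded in terms of $\epsilon$, $\|X\|$ and $\|Z\|$.

Now fix an integer $B$. Each position $i$ receives a label $b(i)\in\{1,\dots,B\}$, and the positions with label $b$ form block $b$. We also specify a set $\mathcal N$ of probability vectors on $\{1,\dots,B+1\}$.

- If $\Gamma=\infty$, the blocks are consecutive intervals whose lengths differ by at most one, and $\mathcal N$ is the whole simplex.
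- If $\Gamma<\infty$, the labels are independent and uniform, and $\mathcal N$ consists of the vectors supported on $\{1,B+1\}$. Entropies are then conditioned on the labels.

For $\nu\in\mathcal N$, put $\lambda_i:=\nu_1+\dots+\nu_{b(i)}$. Given any $(X^n,F,K)$, generate $Y_i$ from $X_i$ by the channel of $q$, and $W_i$ from $X_i$ by the channel of $a_{\lambda_i}$, all independently. Recall that $W_i$ determines $Z_i$. For $1\le t\le B+1$, let $G_t$ have the letter $W_i$ where $b(i)<t$, and the letter $Z_i$ elsewhere. Define

$$\kappa_t:=\mathbb E\sum_{i:\,b(i)\ge t}\kappa(a_{\lambda_i}),$$

$$\Lambda_t(\nu):=H(Y^n|F)-H(Y^n|FK)+H(W^n|FK)-H(G_t|F)-\kappa_t.$$

**Lemma 4.** There are $\eta>0$ and a finite set $\mathcal N_0\subset\mathcal N$, both independent of $n$, with the following property. If

$$D(\mathrm P_{X^n}\Vert p^n)\le\eta n\quad\text{and}\quad I(FK;X^n|Y^n)\le n(\Gamma+5\delta),$$

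then some $\nu\in\mathcal N_0$ satisfies $\max_t\Lambda_t(\nu)\le n(\Phi+3\epsilon)$.

*Proof.* We first show that every $\nu\in\mathcal N$ satisfies

$$\sum_t\nu_t\Lambda_t(\nu)\le n(\Phi+2\epsilon). \tag{8}$$

Put

$$U_i:=(F,W^{i-1},Y_{i+1}^n),\qquad V_i:=(K,U_i),\qquad T_{t,i}:=(F,G_t^{i-1},Y_{i+1}^n).$$

For $\nu_t>0$, the variable $T_{t,i}$ is a function of $U_i$. Also $V_i-X_i-Y_iW_i$ holds. By (F5),

$$\Lambda_t=\sum_i\big[H(Y_i|T_{t,i})-H(G_{t,i}|T_{t,i})+H(W_i|V_i)-H(Y_i|V_i)\big]-\kappa_t.$$

If $\nu_t>0$ and $t>b(i)$, then $T_{t,i}=U_i$ and $G_{t,i}=W_i$. These $t$ have total weight $1-\lambda_i$. For $t\le b(i)$ we have $G_{t,i}=Z_i$. Moreover $\sum_t\nu_t\kappa_t=\sum_i\lambda_i\kappa(a_{\lambda_i})$. Position $i$ therefore contributes to (8) an average of expressions (6) with $\lambda=\lambda_i$, except that $X_i$ need not have law $p$.

The mean distance of $\mathrm P_{X_i}$ from $p$ is at most $\sqrt\eta$. Replace these laws by $p$ and keep all channels. By (F4), the sum changes by at most $\epsilon n$ for small $\eta$. If $\Gamma=\infty$, Lemma 3 now gives (8).

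If $\Gamma<\infty$, then $\lambda_i=\nu_1$ is constant. Before replacing the marginal, combine all positions into one test channel, by choosing $i$ uniformly and including it in $T$. We have

$$H(X^n|Y^nFK)=\sum_iH(X_i|X^{i-1}W^{i-1}Y^nFK)\le nH(X|YV).$$

The divergence bound gives $H(X^n)\ge n(H(X)-\eta)$, and hence $H(X^n|Y^n)\ge n(H(X|Y)-\eta)$. Thus $I(V;X|Y)\le\Gamma+5\delta+\eta$. After the replacement this is at most $\Gamma+6\delta$, for small $\eta$. Lemma 3 again gives (8).

Next, map $\nu$ to the Euclidean projection of $\nu+\Lambda(\nu)$ onto $\mathcal N$. This map is continuous, so it has a fixed point $\nu^*$ by Brouwer's theorem. At a fixed point, $\langle\Lambda(\nu^*),\nu-\nu^*\rangle\le0$ for all $\nu\in\mathcal N$. With (8), this gives $\Lambda_t(\nu^*)\le n(\Phi+2\epsilon)$ for every vertex $t$ of $\mathcal N$.

If $\Gamma<\infty$, the values $1<t\le B$ remain. In this case $G_t$ adds to $Z^n$ each $W_i$ independently with probability $(t-1)/B$. The entropy $H(G_t|F)$ is concave in this probability, since its second derivative is minus a sum of conditional mutual informations between pairs $W_i,W_j$. As $\kappa_t$ is affine in $t$, the function $t\mapsto\Lambda_t$ is convex. The bound therefore extends to all $t$.

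Finally, $\Lambda_t(\nu)/n$ is continuous in $\nu$, uniformly in $n$ and in the law of $(X^n,F,K)$. To see this, couple the outputs of nearby channels letter by letter and apply Fano's inequality. A sufficiently fine net $\mathcal N_0$ thus loses at most $\epsilon n$. ∎

### C. Proof of Main Results

*Proof of Theorems 1 and 2, direct part.* Let $\mathcal E$ range over the singletons of $\mathcal Q$ for Theorem 1, and over the sets $\mathcal Q_p$ for Theorem 2. Let $0<R<\inf_{\mathcal E}\Phi(\mathcal E,\mathcal E)$ and $0<\delta<R/6$. For each $\mathcal E$, choose a feasible test channel with $\max\{R_0,R_1\}\ge R$ for all attacks. Put

$$r_U:=\max_{q\in\mathcal E}H_q(V|UY),\qquad r_T:=\max_{q\in\mathcal E}H_q(V|TY),\qquad r:=\max_{q\in\mathcal E}H_q(V|Y).$$

Then $R_0=H(V|UW)-r_U$ and $R_1=\Psi-r_T$. Lemma 2 applies with $\theta_0=R+r_U$ and $\theta_1=R+r_T$, and gives a constant $\eta_{\mathcal E}$. Reduce this constant so that the single-letter entropies below change by less than $\delta/4$ when $\mathrm P_{XY}$ moves by $\eta_{\mathcal E}$. Call a quantity *negligible* if it is $O(2^{-c\sqrt n})$ for some $c>0$, uniformly over admissible laws.

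*Estimation.* By Azuma's inequality, the type of $(X^n,Y^n)$ is within any fixed distance of $\mathcal Q$, except with negligible probability.

For Theorem 1, cover $\mathcal Q$ by finitely many balls with centres $q$ and radii $\eta_{\{q\}}/4$. Bob reveals his letters at $\lceil\sqrt n\rceil$ random positions given by the seed. Alice estimates the joint type from them and selects a centre within $3\eta_{\{q\}}/4$ of her estimate.

For Theorem 2, compactness gives $\epsilon_p>0$ with the following property. Every law within $\epsilon_p$ of $\mathcal Q$ whose $X$-marginal is within $2\epsilon_p$ of $p$ lies within $\eta_{\mathcal Q_p}$ of $\mathcal Q_p$. Cover the marginals by finitely many balls with centres $p$ and radii $\epsilon_p$. Alice selects a centre within $2\epsilon_p$ of her own type.

In both cases Alice announces one of finitely many sets $\mathcal E$. The joint type is within $\eta_{\mathcal E}$ of it, except with negligible probability. Let $L$ consist of the pilot and this announcement. For fixed pilot positions, $L$ is a function of the source with $2^{o(n)}$ values.

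*Reliability.* Alice generates $V^n$ by the test channel of $\mathcal E$. She sends hashes of $V^n$, $U^n$ and $T^n$ with

$$\lceil n(r_U+2\delta)\rceil,\qquad\lceil n(r_T-r_U)\rceil,\qquad\lceil n(r-r_T)\rceil$$

bits, respectively. The key is a further hash of $V^n$ with $\lfloor n(R-6\delta)\rfloor$ bits. All hash functions are independent, uniformly random, and part of the seed.

Bob looks for a sequence with the right hashes whose empirical values of $H(V|UY)$, $H(V|TY)$ and $H(V|Y)$ are at most $r_U+\delta$, $r_T+\delta$ and $r+\delta$. The true sequence qualifies, except with negligible probability.

A wrong candidate has the same $U^n$, or a different $U^n$ and the same $T^n$, or a different $T^n$. Up to polynomial factors, there are at most $2^{n(r_U+\delta)}$, $2^{n(r_T+\delta)}$ and $2^{n(r+\delta)}$ candidates of these kinds. They must collide in the first hash, in the first two, and in all three, respectively. The error probability is therefore negligible.

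*Secrecy.* Condition on the seed, apart from the key hash. Eve's view is a function of $(U^n,Z^n,L)$ and the first hash. It is also a function of $(T^n,Z^n,L)$ and the first two hashes. Apply (F1) to both descriptions, and Lemma 2 to each of the finitely many sets $\mathcal E$. This gives

$$\imath(V^n|E)\ge n(R-5\delta)-2,$$

except with negligible probability. By (F2), the key is uniform and independent of Eve's view, up to negligible distance.

*Communication rate.* We use the method of [22]. The chain rule gives

$$r_U\ge H(V|UX),\qquad r_T-r_U\ge H(U|TX),\qquad r-r_T\ge H(T|X).$$

From the three hashes take prefixes of rates $|H(V|UX)-\delta|^+$, $|H(U|TX)-\delta|^+$ and $|H(T|X)-\delta|^+$, with lengths rounded down. Fix a source outcome with type near $\mathcal E$. Apply (F2) to $V^n$ given $U^n$, then to $U^n$ given $T^n$, and then to $T^n$. The prefixes are jointly uniform and independent of the hash functions, up to negligible distance.

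The prefixes may therefore be drawn from the seed, with Alice sampling $V^n$ from its conditional law given them. This changes the joint law negligibly. Alice now sends at most

$$n\big(r-H(V|X)+5\delta\big)+O(1)\le n(\Gamma+5\delta)+O(1)$$

bits. Since $\log\|K\|=O(n)$, the security index tends to zero by (F4). Letting $\delta\to0$ slowly proves both lower bounds. ∎

*Proof of Theorems 1 and 2, converse.* Fix $q\in\mathcal Q_p$. Take $\mathcal E=\{q\}$ for Theorem 1 and $\mathcal E=\mathcal Q_p$ for Theorem 2. Fix $\epsilon>0$ and apply Lemma 3. Choose $B>(\log\|S\|)/\delta$ and apply Lemma 4. Put $\gamma:=n(\Phi+13\epsilon)$. We show that protocols as in Definition 3 satisfy $\|K\|=O(2^\gamma)$.

*Step 1: Cells.* By Fano's inequality and secrecy, $\|K\|\le(2\|Y\|)^n$ for large $n$. So $K$ can be written as $n$ letters from a fixed alphabet.

For a seed value $\omega$ and a pilot value $m$, the *frozen* protocol lets Alice act as if she had received $(\omega,m)$. The symbols $\mathrm P$ and $\imath$ refer to this protocol, with $X^n\sim p^n$. Given $\omega$, the actual probability of an event together with $M=m$ is at most its frozen probability. There are $2^{o(n)}$ values of $m$. Hence exceptions of uniformly exponentially small frozen probability have actual probability $o(1)$.

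For each $(\omega,m)$, apply Lemma 1 with accuracy $\delta$ to $\Xi=(X^n,F,K)$ and to the pairs

$$(K|F),\quad(Y^n|F),\quad(Y^n|FK),\quad(W^n|FK),\quad(G_t|F),$$

for all $t$ and all $\nu\in\mathcal N_0$. Random labels are included in the letters of $G_t$, which adds exactly $n\log B$ to both $\imath$ and $H_{\mathcal C}$. Take $\eta$ small enough for Lemmas 1 and 4.

Run the protocol on an admissible i.i.d. source with marginal $q$. We may take $K_{\mathrm B}$ to be a function of $(Y^n,F,M,\Omega)$. The frozen probability that Bob is right while $\imath(K|FY^n)>\delta n$ is at most $2^{-\delta n}$. Also,

$$\imath(K|FY^n)=\imath(K|F)+\imath(Y^n|FK)-\imath(Y^n|F).$$

With probability $1-o(1)$, the cell is therefore large and satisfies

$$H_{\mathcal C}(K|FY^n)\le4\delta n. \tag{9}$$

Such a cell meets both hypotheses of Lemma 4, because $I_{\mathcal C}(FK;X^n|Y^n)\le\log\|F\|+4\delta n$. Assign to it a vector given by that lemma. Some $\nu\in\mathcal N_0$ is assigned with probability at least $1/(2|\mathcal N_0|)$. Fix this $\nu$.

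*Step 2: The source.* Block $b$ has a length $n_b$ and uses a single attack $a_{\lambda_i}$. For this attack, put

$$N_b:=\big\lceil2^{n_b(I(W;XZ|S)+\delta)}\big\rceil.$$

Build a random tree. Each node $(j_1,\dots,j_{b-1})$ carries an i.i.d. state word on block $b$. Each of its $N_b$ children carries a $W$-word on block $b$, drawn independently from $\mathrm P_{W|S}$ given this state word.

In the *planted experiment*, a uniform leaf $J$ selects $W^n$, and the source letters are drawn from $\mathrm P_{XYZ|W}$. Averaged over the tree, the letters are independent with laws $a_{\lambda_i}$. In particular $X^n\sim p^n$, and for Theorem 1 also $(X^n,Y^n)\sim q^n$. Hence $(\Omega,M,X^n,F,K)$ has the same law as in Step 1.

Compare this with the following causal process. Given $J_1,\dots,J_{b-1}$, draw the letters of block $b$ independently from $\mathrm P_{XYZ|S}$, using the state word of the current node. Then draw $J_b$ from its posterior in the planted experiment. For every tree and labelling this source is admissible, since $\mathcal P$ is convex. It is sequential if $\Gamma=\infty$.

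By Lemma 3, $I(W;XYZ|S)=I(W;XZ|S)$. Applying (F3) to the $B$ blocks in turn shows that the two processes have expected distance $o(1)$. By Pinsker's inequality and the secrecy of the protocol, $K$ is therefore uniform and independent of $E$, the tree and the labels in the planted experiment, up to distance $o(1)$.

*Step 3: Eve's list.* For a leaf with word $w$, let $w_{<t}$ be its part on the blocks before $t$, and let $s_{[t]}$ be its state word on block $t$. Define $e_{B+1}(w):=1$ and

$$e_t(w):=N_t\cdots N_B\,\frac{\mathrm P(F,Z^n\,|\,w_{<t},s_{[t]})}{\mathrm P(F,Z^n\,|\,w)},\qquad t\le B.$$

Here $\mathrm P$ is the frozen law for the observed $(\Omega,M)$, averaged over the tree. Leaves with zero denominator are discarded. Let $\mathcal L$ be the set of keys $k$ for which some leaf satisfies

$$\mathrm P(k|F,w)\ge2^{-\gamma}\max_te_t(w).$$

This list is determined by $E$, the tree and the labels.

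A leaf contributes at most $2^\gamma/e_t(w)$ keys, for each $t$. The true leaf thus contributes at most $2^\gamma$. Consider a leaf which first differs from $J$ in coordinate $t$. It shares $(w_{<t},s_{[t]})$ with the true leaf. Given these, the rest of its word is independent of the true word, the source and the protocol variables. Hence $1/e_t(w)$ has expectation $1/(N_t\cdots N_B)$. There are at most $N_t\cdots N_B$ such leaves, so $\mathbb E|\mathcal L|\le(B+1)2^\gamma$. By Step 2,

$$\Pr(K\in\mathcal L)\le(B+1)2^\gamma/\|K\|+o(1). \tag{10}$$

*Step 4: The list contains the key.* For the true word and $t\le B$, Bayes' rule gives

$$\log e_t(W^n)\le\log(N_t\cdots N_B)+\imath(S_{[t]})-\imath(W_{\ge t})+\imath(W^n|F)-\imath(G_t|F).$$

By the law of large numbers and the choice of $B$, the first three terms sum to at most $3\delta n-\kappa_t$, with probability $1-o(1)$. Therefore, with probability $1-o(1)$, all $t\le B+1$ satisfy

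$$\begin{aligned}
\imath(K|FW^n)+\log e_t(W^n)&\le\imath(K|F)+\imath(W^n|FK)-\imath(G_t|F)-\kappa_t+3\delta n\\
&\le\Lambda_t(\nu)+H_{\mathcal C}(K|FY^n)+6\delta n.
\end{aligned}$$

The second step uses Lemma 1, and $\Lambda_t$ is evaluated in the cell $\mathcal C$. If this cell was assigned $\nu$, the right side is at most $\gamma$, by Lemma 4 and (9). Then $K\in\mathcal L$. Consequently,

$$\Pr(K\in\mathcal L)\ge\frac1{2|\mathcal N_0|}-o(1).$$

Together with (10), this gives $\|K\|=O(2^\gamma)$. Letting $\epsilon\to0$ proves both upper bounds. For $\Gamma=\infty$, only sequential laws were used.

Finally, a weakest receiver $q_p$ attains all minima and maxima over $\mathcal B=\mathcal Q_p$ in (1). Thus $\Phi(\mathcal Q_p,\mathcal Q_p)=\Phi(\{q_p\},\mathcal Q_p)$, and the bounds of Theorem 2 coincide. ∎

*Proof of Theorem 3.* Let $S_i\in\mathcal P$ be the conditional law of letter $i$. It is a function of $Z^{i-1}$, so

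$$\imath(V^n|T^nZ^n)=-\sum_i\log\mathrm P_{S_i}(V_i|T_iZ_i).$$

Given the past, the summands have means $H_{S_i}(V|TZ)$ and uniformly bounded exponential moments of some positive order. Except with exponentially small probability, the sum is within $\delta n$ of $nH(V|TSZ)$, where $S$ has the empirical law of the $S_i$. Likewise, the resulting $XY$-marginal is close to the joint type.

The compactness argument of Lemma 2, together with (F1) for $L$, now gives the conclusion of that lemma with $U=T$ and $\theta_0=\theta_1=\inf_aH(V|TSZ)$. The protocol above then achieves the stated rate.

For the converse, fix $q\in\mathcal Q_p$ and $a\in\mathcal A(\mathcal Q_p)$. The error probability and the security index are convex and continuous in the source law. A protocol which works for all sequences in $\mathcal S^n$ therefore works for all products of elements of $\mathcal P$. In particular, it is reliable under $q^n$. It is also secure under the i.i.d. law $a$ when Eve is given $S^n$.

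For a one-way protocol, these two properties depend only on $\mathrm P_{XY}$ and $\mathrm P_{XSZ}$, respectively. The seed may be regarded as part of Alice's message. By [2, Theorem 1], the rate is at most

$$\sup_{T,V}\big[I_q(V;Y|T)-I(V;SZ|T)\big].$$

The bracket is affine in the test channel and convex in $(q,a)$, and it has the equicontinuity used in Lemma 3. The separation argument given there exchanges the infimum over $(q,a)$ with the supremum. ∎

*Proof of Corollary 1.* Here $S$ is independent of $X$, so

$$I(X;Z)+I(S;XZ)=I(X;Z|S)+I(S;Z).$$

Taking $V=X$ and constant $T,U$ in $R_1$ gives the lower bound.

For the upper bound, fix $q$ and the law of $(S,X,Z)$. By degradedness, there is $Y'$ with $(X,Y')\sim q$ and $X-Y'-SZ$. Take $W=(S,Z,Y')$. Then $R_0=0$, and (5) gives

$$R_1=I_q(X;Y|T)-I(X;Z|T)-I(S;XZ)\le I_q(X;Y)-I(X;Z)-I(S;XZ).\qquad∎$$

*Proof of Corollary 2.* For the lower bound, let $T,U$ be constant, and let $V$ be $X$ with independent binary noise of level $\tau$. This test channel is feasible. In a),

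$$R_1\ge I(V;Y)-I(V;S)=H(V|S)-H(V|Y)\ge h(\tau*d)-h(\tau*\beta).$$

In b), write $H(X|W)=h(x)$ with $x\le\frac12$. Mrs. Gerber's lemma [23] states that $H(V|W)\ge h(\tau*x)$. Since $I(S;XZ)\le1-h(d)$, we get

$$R_0\ge h(\tau*x)-h(\tau*\beta),\qquad R_1\ge R_0+h(d)-h(x).$$

The first bound suffices if $x\ge d$. The second suffices if $x<d$, because $h(\tau*x)-h(x)$ is nonincreasing.

For the upper bound, let $S$ be uniform on the two states, so that $X$ is uniform. Let $W'$ be $X$ with binary noise of level $d$. In a), $S$ itself is such a variable, and we take $W=W'=S$. In b), take $W=(S,Z,W')$ with independent noise. Since $W'$ is stochastically degraded with respect to $Y$, both $R_0$ and $R_1$ are at most $I(V;Y)-I(V;W')$.

It remains to maximize this difference, a problem also treated in [24]. Put

$$f(u):=1-h\Big(\frac{1-\sqrt u}2\Big)=\sum_{k\ge1}c_ku^k,\qquad c_k>0,$$

and let $\xi:=(1-2\beta)^2$ and $\zeta:=(1-2d)^2$. Let $u:=(1-2\Pr(X=1|V))^2$. The objective is $\mathbb E[f(\xi u)-f(\zeta u)]$, and the communication rate is $\mathbb E[f(u)-f(\xi u)]$. The ratio of their coefficients is

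$$\frac{1-(\zeta/\xi)^k}{\xi^{-k}-1},$$

which decreases in $k$. Hence the first integrand is an increasing concave function of the second. By Jensen's inequality a constant $u$ is optimal, which gives the stated value. ∎

## V. Conclusion

The SK capacity was determined for finite-alphabet sources whose state may depend on the entire past, for protocols with a public seed and a pilot of vanishing rate. The memory gives the eavesdropper a budget of $I(S;XZ)$ bits per letter, and formula (1) states how much of it can be turned against the key. The same argument gives the strictly one-way capacity when each marginal has a weakest receiver.

Three questions remain open. Without a pilot and with incomparable receivers, the bounds of Theorem 2 are not known to coincide. For finite $\Gamma$ and a known order of generation, only the lower bounds are proved. Finally, for finite $\Gamma$ the seed is not charged to the public rate, and it is not shown that a short seed suffices.
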